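\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Near-Optimal Multi-Bidder Auctions for Log-Concave Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give polynomial-time approximation schemes for revenue maximization with $m$ independent bidders and $n$ items when each bidder's value vector is \emph{log-concave}. A bidder's values need not be independent or symmetric, and their covariance matrix is unrestricted. The priors are accessed only through samples, and the mechanisms are exactly Bayesian incentive compatible.

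We obtain a $(1-\epsilon)$-fraction of the optimal revenue in three settings: (a) any number of additive bidders from a constant number of populations; (b) any number of additive bidders with different priors, if the marginals satisfy a uniform lower bound on their tails; (c) a constant number of bidders with arbitrary demands, or other explicitly given downward-closed constraints, if such a tail bound holds in every direction. With no tail condition, any number of bidders and any such constraints, we obtain additive error $\epsilon$ times the sum of all expected values. In contrast, Monotone Hazard Rate marginals alone do not suffice: one bidder with uniform marginals can require exponentially many samples.

The proofs use the recently proved Kannan--Lov\'asz--Simonovits conjecture to show that each bidder needs to be screened on only a constant number of classes. The value carried by the rest of her type can be extracted almost entirely.
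\end{abstract}

\section{Introduction}\label{sec:intro}

For which priors can a seller with many bidders and many items compute a nearly optimal auction? Myerson~\cite{Mye} settled the case of one item. With $n$ items a bidder's type is a vector in $\R^n$, and even a coarse grid of types is exponentially large. An efficient algorithm has to exploit some structure in the prior.

Daskalakis and Weinberg~\cite{DW} exploited \emph{symmetry}. They gave a polynomial-time approximation scheme (PTAS) for a constant number of bidders whose priors are invariant under permutations of the items, and for i.i.d.\ bidders and a constant number of items. Their error is additive for bounded values, and multiplicative when the marginals have a Monotone Hazard Rate (MHR). Cai, Daskalakis and Weinberg~\cite{CDWa,CDWb} then handled any number of different bidders. Without symmetry, however, their running time is polynomial in the number of types of a bidder, not in $n$.

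The other known source of structure is \emph{independence} across items. Cai and Huang~\cite{CH} gave a PTAS for independent MHR values and additive bidders who are few or identical. For one bidder with arbitrary independent values there is a quasi-polynomial scheme in the unit-demand case~\cite{KMSSW} and a recent PTAS in the additive case~\cite{LSX}. Exact optimization is hard even under independence~\cite{DDT,LLW}. For correlated items, general priors require exponentially many samples~\cite{DHN}. Polynomial sample bounds are known for product distributions~\cite{GW} and for some graphical models~\cite{BCD}, but they do not come with efficient algorithms.

We show that a condition on the \emph{shape} of the prior can replace both symmetry and independence. A distribution is \emph{log-concave} if, on the affine hull of its support, it has a density with concave logarithm. This is a standard multi-dimensional strengthening of MHR. Examples are Gaussians conditioned on being nonnegative, uniform distributions on convex bodies, and linear combinations of independent exponential factors.

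\medskip\noindent\framebox{\begin{minipage}{0.97\textwidth}
{\bf The BIC log-concave problem.} The input is a downward-closed polytope $\F$ of feasible allocations of $n$ items to $m$ bidders, and sample access to log-concave distributions $\D_1,\dots,\D_m$ on $\R^n_+$. Bidder $i$ draws her values $v_i$ from $\D_i$, independently of the others. Output a Bayesian incentive compatible (BIC), individually rational mechanism whose revenue is close to the optimum $\OPT$ over all such mechanisms, randomized ones included.
\end{minipage}}\medskip

Two of our results need a condition on tails. Fix any function $g:(0,\infty)\to(0,1]$, which may decay arbitrarily fast. A random variable $X$ with standard deviation $\sigma$ is \emph{$g$-unbounded} if $\Pr[\,|X-\E X|\ge t\sigma]\ge g(t)$ for all $t$. Constants satisfy this trivially.

\begin{theorem}[Multiplicative approximation]\label{thm:mult}
Fix $\epsilon>0$, an integer $k$ and a function $g$. The BIC log-concave problem has a polynomial-time algorithm with expected revenue at least $(1-\epsilon)\OPT$ in each of the following cases.
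\begin{enumerate}
\item[(a)] The bidders are additive and are given as at most $k$ populations, each with a common prior.
\item[(b)] The bidders are additive and every value $v_{ij}$ is $g$-unbounded.
\item[(c)] There are at most $k$ bidders, $\F$ is arbitrary, and $a\cdot v_i$ is $g$-unbounded for all $i$ and all $a\in\R^n$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Additive approximation]\label{thm:add}
Fix $\epsilon>0$. For all $m$, $n$ and $\F$, the BIC log-concave problem has a polynomial-time algorithm with expected revenue at least $\OPT-\epsilon\sum_{i,j}\E v_{ij}$.
\end{theorem}

\begin{remark} The scope of these theorems is as follows.
\begin{itemize}
\item The number of items is always arbitrary. So is the number of bidders, except in case (c). In case (b) all priors may differ.
\item The mechanisms are exactly BIC. As in~\cite{HKM,DW}, they draw fresh samples while running, and incentives are evaluated in expectation over these samples.
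\item The conditions in (b) and (c) hold when $v_i=A_i\xi_i$, where $A_i$ is any nonnegative matrix and $\xi_i$ has i.i.d.\ coordinates from a fixed log-concave law on $\R_+$ with unbounded support. Indeed, a linear form in $\xi_i$ either has a large coefficient or is nearly Gaussian by the Berry--Esseen theorem. We do not know whether the tail conditions can be removed, or whether (c) extends to many bidders.
\item The degree of the running time is an absolute constant, except in case (c). The dependence on $\epsilon$, $k$ and $g$ is at least of tower type.
\end{itemize}
\end{remark}

The multiplicative scheme of~\cite{DW} asks only that the marginals be MHR. Once symmetry is dropped, a condition on the joint distribution is unavoidable.

\begin{theorem}[MHR marginals are not enough]\label{thm:lower}
There is $c>0$ such that the following holds for all large $n$ divisible by $4$. Consider one additive bidder whose $n$ marginals are uniform on $[0,1]$. Suppose an algorithm draws at most $e^{cn}$ samples in total, and runs a mechanism that is truthful and individually rational on all of $[0,1]^n$, with payments in $[0,n]$. Then for some such prior its expected revenue is below $0.94\,\OPT$.
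\end{theorem}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:overview} explains the approach. Sections~\ref{sec:menus} and~\ref{sec:optimize} prove a general reduction, which Section~\ref{sec:splits} applies. Theorems~\ref{thm:mult}(a) and~\ref{thm:lower} are proved in the appendices.

\section{Preliminaries and notation}\label{sec:prelim}

The polytope $\F\subseteq[0,1]^{m\times n}$ is the convex hull of a downward-closed family of $0/1$ allocations, and is given by explicit linear inequalities. A point $x\in\F$ is implemented as a lottery over vertices, and bidder $i$ values it at $v_i\cdot x_i$. The bidders are \emph{additive} if the only constraints are $\sum_ix_{ij}\le1$. Demands add the constraints $\sum_jx_{ij}\le C_i$.

A mechanism gives a bidder who reports $w$ an interim allocation $x(w)$ and an interim payment $p(w)$, assuming the others are truthful. It is BIC and individually rational (IR) if
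\[u(v):=v\cdot x(v)-p(v)\ \ge\ \max\{0,\ v\cdot x(w)-p(w)\}\]
for all types $v,w$. We call it \emph{admissible} if this holds on all of $\R^n_+$ and each payment lies between $0$ and the sum of the payer's bids. Our algorithms always output admissible mechanisms. Revenue guarantees are in expectation over all samples.

Let $\mu_{ij}$ and $\sigma_{ij}$ be the mean and standard deviation of $v_{ij}$. Let $W=\E\max_{x\in\F}\sum_iv_i\cdot x_i\ge\OPT$. If bidder $i$ can never receive item $j$ we set $v_{ij}=0$, so that $\mu_{ij}\le W$. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants. Samples and bids are exact reals, and we count linear programs and symmetric eigenvalue problems of polynomial size as polynomial time.

\paragraph{Log-concave distributions.} We use the following known facts.
\begin{enumerate}
\item[(F1)] Products and linear images of log-concave distributions are log-concave. A nonnegative log-concave variable $X$ is MHR and has $\E X^2\le2(\E X)^2$. Every seminorm $N$ of a log-concave vector has $\E N^4\le C(\E N)^4$~\cite{Bor}.
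\item[(F2)] For additive bidders with MHR marginals, selling separately earns at least $W/e$~\cite{DRY}.
\item[(F3)] Let $e_s$ be the expected maximum of $s$ i.i.d.\ nonnegative MHR variables, and $H_s$ the $s$th harmonic number. Then $e_s/H_s$ is nonincreasing~\cite{BP}.
\end{enumerate}
For a log-concave vector $v$, write $|a|$ for the \emph{standard deviation of $a\cdot v$}, and put $\dist(v,w)=\sup\{a\cdot(v-w):|a|\le1\}$. When a vector belongs to bidder $i$, these refer to $\D_i$.

The Kannan--Lov\'asz--Simonovits (KLS) conjecture was proved in the recent preprints~\cite{BKL,BK}. It states that $\mathrm{Var}\,\varphi(v)\le C\,\E|\nabla\varphi(v)|^2$ for every log-concave $v$ and every Lipschitz $\varphi$. By~\cite{Mil} and~\cite{GM} respectively, it follows that for an independent copy $v'$ and every closed set $A$,
\begin{align}
\E|\varphi(v)-\varphi(v')|&\le C\,\E|\nabla\varphi(v)|,\label{eq:cheeger}\\
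\Pr[v\in A]\cdot\Pr[\dist(v,A)>t]&\le Ce^{-t/C}.\label{eq:conc}
\end{align}

\begin{lemma}\label{lem:coupling}
Let $Q,Q'$ have densities at most $B$ with respect to a log-concave $\D$, and let $0<\beta\le1/2$. They have a coupling $(w,v)$ with $\Pr[\dist(v,w)>L]\le\beta$, where $L=O(\log(B/\beta))$.
\end{lemma}
\begin{proof}
Let $A^L$ be the $L$-neighborhood of a closed set $A$. If $Q(A)>\beta$ then $\D(A)\ge\beta/B$. By~\eqref{eq:conc}, $\D(A^L)\ge1-\beta/B$, so $Q'(A^L)\ge1-\beta$. Hence $Q(A)\le Q'(A^L)+\beta$ for every closed $A$. This is Strassen's criterion~\cite{Str} for the coupling to exist.
\end{proof}

\paragraph{Estimates.} A hat on a mean, a standard deviation or a second-moment matrix denotes an estimate between the true value and twice that value (in the semidefinite order for matrices). By (F1) and Chebyshev's inequality, polynomially many samples give all these estimates except with any inverse-polynomial probability $\beta$. Revenue is nonnegative, so failure costs at most $\beta W$. We assume from now on that the estimates are correct.

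\section{Overview of our Approach}\label{sec:overview}

\noindent{\bf Why Sampling Fails.} One could sample polynomially many types and solve the usual linear program on them. In high dimension the samples are far apart. The program can then tailor a bundle to each sample, and it misses the deviations that a fresh type would make.

\smallskip\noindent{\bf A Comparison to the Symmetric Setting.} Under item symmetry a type consists of a histogram of values and an arrangement of them. Only the histogram has to be screened~\cite{DW}. We look for a similar division without symmetry. A \emph{class} plays the part of the histogram. The rest of the type may matter greatly for welfare, but its effect on the value of any \emph{fixed} allocation has very small variance.

\begin{definition}[Split]\label{def:split}
A \emph{$(\delta,K,S,\rho)$-split} consists of efficiently computable classifiers $c_i:\R^n_+\to[K]$, scales $s_i\ge0$ with sum $S$, and a polytope $\cO$ of \emph{outcomes}, given by a linear system with auxiliary variables. An outcome is a list of triples $(x_i,r_i,y_i)\in\R^n\times\R^n\times\R^K$, one per bidder, with $x\in\F$. Writing
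$e_i(v,c)=\max_{\cO}|v\cdot x_i-y_{i,c}-v\cdot r_i|$, we require:
\begin{enumerate}
\item[(S1)] $|y_{i,c}|\le s_i/\delta$ for all outcomes and all $i,c$;
\item[(S2)] $\sum_i\E\,e_i(v_i,c_i(v_i))\le\delta S$;
\item[(S3)] $\sum_i|r_i|\le\rho$ for all outcomes.
\end{enumerate}
The split has \emph{loss} $\lambda$ if some BIC, IR mechanism with revenue at least $\OPT-\lambda$ allocates $x'+x''$ at every profile, where $x'$ is the $x$-part of an outcome, $x''\ge0$, and $\E\sum_iv_i\cdot x''_i\le\lambda$.
\end{definition}

\noindent{\bf Structural Result 1:} \emph{Only the Classes Need Screening.} By Lemma~\ref{lem:coupling}, a type in one class can imitate a nearby type in any other class. This forces every mechanism to pay information rents across classes. It gives an upper bound on revenue by a virtual welfare, in the style of the flows of~\cite{CDevW}, with only $K^2$ parameters per bidder.

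To match the bound we offer each bidder $K$ plans. A plan lets her use the rest of her type efficiently, subject to quotas. Her gain from doing so is nearly constant by~\eqref{eq:cheeger}, so a fee extracts it. Related ideas are the extraction of concentrated surplus~\cite{Arm}, the extraction of orthogonal information~\cite{ES}, and the quotas of~\cite{JS}.

\begin{theorem}\label{thm:reduction}
Let the priors be log-concave and $0<\eta,\delta\le1/4$. Given a $(\delta,K,S,\rho)$-split with loss $\lambda$, one can construct and run an admissible mechanism with expected revenue at least
\[(1-\eta)\OPT-O(\Err/\eta),\qquad\text{where }\Err=\delta(S+W)+\lambda+(K/\delta)^4\rho.\]
The time is polynomial in $K$, $1/\delta$ and the sizes of $\F$ and $\cO$. The mechanism is admissible even if (S2) and (S3) fail.
\end{theorem}

\noindent{\bf Structural Result 2:} \emph{Splits Exist.} Theorem~\ref{thm:reduction} needs $\rho$ to be small compared with $K^{-4}$, while making $\rho$ smaller takes more classes. As in strong regularity lemmas, we escape this circle by finding a long range of intermediate scales that can be ignored.

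\smallskip\noindent{\bf From Menus to Truly-BIC.} The bidders' favorite choices from their menus need not be jointly feasible. Replica-surrogate matching~\cite{HKM,DW} repairs such problems, but without symmetry its known analysis needs exponentially many replicas. We keep the replicas of~\cite{HKM} and the rebates of~\cite{DW}, and drop the surrogates. The real bidders are hidden in a system of overlapping markets, on which we run a single VCG auction.

\section{From Menus to Truthful Mechanisms}\label{sec:menus}

A \emph{menu} is a convex, nondecreasing function $P_i:[0,1]^n\to\R$ with $P_i(0)\le0$, whose epigraph is given by a linear system with auxiliary variables. Let $P_i^*(v)=\max_x(v\cdot x-P_i(x))$.

\begin{lemma}\label{lem:implement}
Let the menus satisfy $|P_i(x)-P_i(x')|\le\sum_jL_{ij}|x_j-x'_j|$, and let $q\ge m$ be prime. There is an admissible mechanism, running in time polynomial in $q$ and the input size, with the following property. For every feasible randomized allocation rule with interim allocations $x_i(\cdot)$, its revenue is at least
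\[\frac{1-\eta}{\eta}\Big(\sum_i\Phi_i-\sum_{i,j}\frac{L_{ij}}{\sqrt q}\Big),\qquad
\Phi_i=\E\big[v_i\cdot x_i(v_i)-(1-\eta)P_i(x_i(v_i))-P_i^*(v_i)\big].\]
\end{lemma}

\begin{proof}
Adding a constant $t\ge0$ to $P_i$ raises $\Phi_i$ by $\eta t$. So we may assume $P_i\ge P_i(0)=0$. The mechanism is as follows.
\begin{enumerate}
\item Bidder $i$ has $q$ \emph{replicas} $(i,t)$, $t\in\mathbb Z_q$. There are $q^2$ \emph{markets} $(a,b)\in\mathbb Z_q^2$. Market $(a,b)$ contains replica $(i,a+ib)$ for every $i$.
\item Choose a \emph{real market} uniformly. Give its replicas the reported types. Give every other replica of bidder $i$ a fresh sample from $\D_i$. This fills a table of types $v_i^t$.
\item Choose a point of $\F$ for each market. Let $\bar x_i^t$ be the average allocation of $(i,t)$ over its $q$ markets. Make the choice that maximizes
\[\Psi=\sum_{i,t}\big(v_i^t\cdot\bar x_i^t-(1-\eta)P_i(\bar x_i^t)\big),\]
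breaking ties as a function of the table alone.
\item Let $\Psi^*$ be the maximum, and $\Psi_{-it}$ the maximum when the term of $(i,t)$ is omitted. The price of $(i,t)$ is $v_i^t\cdot\bar x_i^t-(\Psi^*-\Psi_{-it})$.
\item Implement the allocation of the real market. Charge each bidder the price of her replica.
\end{enumerate}
Giving $(i,t)$ nothing is always feasible, so $\Psi^*\ge\Psi_{-it}$. Also $\Psi_{-it}$ is at least $\Psi^*$ minus the term of $(i,t)$. So its price lies between $(1-\eta)P_i(\bar x_i^t)\ge0$ and $v_i^t\cdot\bar x_i^t$.

\emph{Incentives.} Suppose all bidders except $i$ are truthful. Their entries in the table are then i.i.d.\ samples, whichever market is real. Conditioned on the table and on $i$'s position $t$, the real market is therefore uniform among the $q$ markets of $(i,t)$. So $i$'s expected allocation is exactly $\bar x_i^t$. Her utility is the value of $\Psi$ at the chosen solution, computed with her true type, minus a term that does not depend on her report. The truthful report maximizes it and makes it nonnegative.

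\emph{Revenue.} Under truthful play the table is independent of the real market. So the revenue is at least $\frac{1-\eta}{q}\E\sum_{i,t}P_i(\bar x_i^t)$. By the definition of $P_i^*$,
\[\eta\sum_{i,t}P_i(\bar x_i^t)\ \ge\ \Psi^*-\sum_{i,t}P_i^*(v_i^t).\]
To bound $\Psi^*$ from below, run the given rule in each market with independent coins. Two markets share at most one replica, since $q\ge m$ is prime. Given $v_i^t$, the average allocation of $(i,t)$ is thus a mean of $q$ i.i.d.\ vectors with expectation $x_i(v_i^t)$. Each coordinate has expected error at most $1/\sqrt q$. Hence
\[\E\Psi^*/q\ \ge\ \sum_i\E\big[v_i\cdot x_i(v_i)-(1-\eta)P_i(x_i(v_i))\big]-\sum_{i,j}L_{ij}/\sqrt q.\qedhere\]
\end{proof}

\section{Optimizing over a Split: Proof of Theorem~\ref{thm:reduction}}\label{sec:optimize}

We omit the index $i$ when discussing one bidder. Give a bidder of type $v$ a random \emph{label} $c$. It equals her class $c(v)$ with probability $1-\delta^2$ and is uniform on $[K]$ otherwise. Every type then receives every label with probability at least $\delta^2/K$. By (S1) and (S2),
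\begin{equation}\label{eq:e}
\textstyle\sum_i\E\,e_i(v_i,c_i)\le3\delta S.
\end{equation}
Let $f_c$ be the probability of label $c$, and compute a probability vector $\tilde f$ with $|\tilde f_c/f_c-1|\le\delta^3$ from samples. Let $\cT$ be the polytope of $K\times K$ row-stochastic matrices $\pi$ with
\[\textstyle(1-\eta)\sum_c\tilde f_c\,\pi_{cb}\le\tilde f_b\qquad\text{for all }b.\]
It contains the identity. For $\pi\in\cT$, the \emph{virtual value} of a triple $(x,r,y)$ to a bidder with type $v$ and label $c$ is
\begin{equation}\label{eq:virtual}
v\cdot r+\frac{y_c-(1-\eta)(\pi y)_c}{\eta}.
\end{equation}

\subsection{An Upper Bound on Revenue}

\begin{lemma}\label{lem:dual}
For all $\pi_1\in\cT_1,\dots,\pi_m\in\cT_m$, the expected maximum over $\cO$ of the sum of virtual values is at least $\OPT-O(\Err/\eta)$.
\end{lemma}

\begin{proof}
Take the mechanism in the definition of loss, and fix a bidder. Let $(x',r,y)(w)$ and $x''(w)$ be the interim averages for type $w$, and let $u$ be her interim utility. Put $\bar u=\E u$. Summed over bidders, $\bar u$ is at most $W+\lambda$, and $\E|r(w)|$ is at most $\rho$ by convexity.

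Draw a type and label $(w,c)$. Draw $b$ with probability $\pi_{cb}$. Draw $v$ from the prior conditioned on label $b$. Conditioning on a label gives density at most $K/\delta^2$. So by Lemma~\ref{lem:coupling} we can couple $v$ with $w$, given $(c,b)$, so that $\dist(v,w)\le L=O(\log(K/\delta))$ outside a \emph{failure} event of probability at most $\delta^3$. Since $\pi\in\cT$, the law of $(v,b)$ is at most $(1+3\delta^3)/(1-\eta)$ times the law of $(w,c)$.

Type $v$ may report $w$, and $v\cdot x''(w)\ge0$. So outside the failure event $u(v)\ge u(w)+\Delta-R$, where
\[\Delta=y_b(w)-y_c(w),\qquad R=e(v,b)+e(w,c)+L|r(w)|+w\cdot x''(w)\ge0.\]
A bidder who rarely wins could collect all her utility on the failure event, so we truncate. Let $t=\bar u/\delta^2+2s/\delta$ and $\tilde u=\min(u,t)$. Since $|\Delta|\le2s/\delta\le t$, in all cases
\[\tilde u(v)\ \ge\ \tilde u(w)+\Delta-R-\frac{2s}{\delta}\one\{u(w)>\bar u/\delta^2\}-2t\,\one\{\text{failure}\}.\]
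By Markov's inequality the last two terms have expectation $O(\delta(s+\bar u))$. The bound on the law of $v$ gives $(1-\eta)\E[\tilde u(v)-\tilde u(w)]\le(\eta+3\delta^3)\bar u$. Therefore
\[\eta\bar u\ \ge\ (1-\eta)\E\Delta-\E R-O(\delta(s+\bar u)).\]
Her expected payment is at most $\E[y_c(w)+w\cdot r(w)+R]-\bar u$. Thus $\eta$ times her payment is at most
\[\E\big[\eta\,w\cdot r(w)+y_c(w)-(1-\eta)(\pi y(w))_c\big]+2\E R+O(\delta(s+\bar u)).\]
The first term is $\eta$ times her expected virtual value for the mechanism's outcome, which lies in $\cO$. The other terms sum over bidders to $O(\Err)$, by~\eqref{eq:e} and the bound on the law of $(v,b)$.
\end{proof}

\subsection{Learning an Allocation Rule}

Give each bidder a \emph{noise} vector $\zeta\in\R^K$ with independent Laplace coordinates of scale $\delta^2/K$, and add $\zeta\cdot y$ to her virtual value. By (S1), $\E\max_\cO|\zeta\cdot y|\le\delta s$. By Jensen's inequality, Lemma~\ref{lem:dual} still holds with the noise.

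Run $T=\lceil(K/\delta)^4\rceil$ rounds. In round $\tau$ each bidder has a matrix $\pi^\tau\in\cT$. Draw fresh types, labels and noise, and choose an outcome that maximizes the sum of virtual values, with a fixed tie-breaking rule. For each bidder, update $\pi^\tau$ by online gradient ascent on the linear reward $\pi\mapsto(\pi y^\tau)_{c^\tau}$. The domain has diameter $O(\sqrt K)$ and the gradients have norm at most $\sqrt Ks/\delta$. So the average regret is $O(Ks/(\delta\sqrt T))=O(\delta s)$~\cite{Zin}.

The \emph{learned rule} draws $\tau\in[T]$ uniformly, draws labels and noise, and maximizes the sum of virtual values for the matrices of round $\tau$. Let $(x^c,r^c,y^c)(v)$ be the expected triple of a bidder with type $v$ whose label is set to $c$. Define
\[J=\E\big[y^c_c(v)+\eta\,v\cdot r^c(v)\big]-(1-\eta)\max_{\pi\in\cT}\E\big[(\pi y^c(v))_c\big],\]
where the expectations are over her type and label.

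\begin{lemma}\label{lem:learn}
In expectation over the $T$ rounds, $\sum_iJ_i\ge\eta\,\OPT-O(\Err)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:dual} in each round and remove the noise terms. This gives
\[\sum_i\frac1T\sum_\tau\E\big[y^\tau_{c^\tau}+\eta\,v^\tau\cdot r^\tau-(1-\eta)(\pi^\tau y^\tau)_{c^\tau}\big]\ \ge\ \eta\,\OPT-O(\Err).\]
The first two terms average to the first term of $J$ in expectation. By the regret bound, the average of $(\pi^\tau y^\tau)_{c^\tau}$ is at least $\max_\pi\sum_{c,b}\pi_{cb}A_{cb}-O(\delta s)$, where $A_{cb}=\frac1T\sum_\tau\one\{c^\tau=c\}y^\tau_b$. The difference between $A_{cb}$ and $\E[\one\{\text{label}=c\}\,y^c_b(v)]$ is an average of $T$ martingale differences. Its expected absolute value is at most $s/(\delta\sqrt T)$. The $K^2$ such errors add up to at most $\delta s$.
\end{proof}

Fix the learned rule and a bidder $i$. A \emph{scenario} $\omega$ consists of $\tau$, her noise, and the types, labels and noise of the others. If she has type $v$ and label $c$, the sum of virtual values has the form $v\cdot r_i+\ell_c^\omega(o)$, with $\ell_c^\omega$ linear in the outcome $o$. Let
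\[G_c^\omega(v)=\max_{o\in\cO}\big(v\cdot r_i+\ell_c^\omega(o)\big).\]

\begin{lemma}\label{lem:flat}
For independent $v,v^\circ\sim\D_i$, each of
\[\sum_c\E\,|G_c^\omega(v)-G_c^\omega(v^\circ)|\qquad\text{and}\qquad\sum_{c,b}\E\,|y^c_b(v)-y^c_b(v^\circ)|\]
sums over the bidders to $O(\Err)$.
\end{lemma}
\begin{proof}
The vector $r_i$ of the chosen outcome is a subgradient of the convex function $G_c^\omega$. Let $\rho_{ic}$ be the expectation of $|r_i|$ over $v$ and $\omega$. Every type gets label $c$ with probability at least $\delta^2/K$, so (S3), applied to the learned rule, gives $\sum_{i,c}\rho_{ic}\le K\rho/\delta^2$. By~\eqref{eq:cheeger}, the first sum is $O(K\rho/\delta^2)$.

The derivative of $G_c^\omega(v)$ with respect to $\zeta_b$ is almost surely the coordinate $y_b$ of the chosen outcome. Integrating by parts against the Laplace density,
\[y^c_b(v)=\frac K{\delta^2}\,\E_\omega\big[\mathrm{sign}(\zeta_b)\,G_c^\omega(v)\big].\]
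So the second sum is at most $K^2/\delta^2$ times the first.
\end{proof}

\subsection{Constructing the Menus}

Let $N=\lceil(mnK/\delta)^4\rceil$. For each bidder draw $N$ scenarios and one reference type $v^\circ$. Let $\bar G_c(v)$ and $(\bar x^c,\bar r^c,\bar y^c)(v)$ be the averages, over these scenarios, of $G_c^\omega(v)$ and of her triple in the chosen outcome. Put $\alpha_{cb}=\bar y^c_b(v^\circ)$. For fixed $v$, the expected error of $\bar y^c_b(v)$ is at most $s/(\delta\sqrt N)$. By Lemma~\ref{lem:flat}, the quantity
\[D(v)=\sum_c|\bar G_c(v)-\bar G_c(v^\circ)|+\sum_{c,b}\big(|\bar y^c_b(v)-\alpha_{cb}|+|y^c_b(v)-\alpha_{cb}|\big)\]
therefore satisfies $\sum_i\E D_i(v_i)=O(\Err)$.

By linear programming duality we can compute fees $\phi_c$ and rents $U_b\ge0$ with
\begin{equation}\label{eq:lp}
\phi_c+U_b\ge\alpha_{cb},\qquad\sum_c\tilde f_c\Big(\phi_c+\frac{U_c}{1-\eta}\Big)=\max_{\pi\in\cT}\sum_{c,b}\tilde f_c\pi_{cb}\alpha_{cb}.
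\end{equation}
We may take $|\phi_c|,U_b\le2s/\delta$. To see this, move $\min_bU_b$ from the rents to the fees, then lower the fees and afterwards the rents as far as the constraints allow. None of these steps increases the dual objective. Replacing $\tilde f$ by $f$ thus changes each side of the equality in~\eqref{eq:lp} by $O(\delta s)$.

Under \emph{plan $c$}, the bidder picks an outcome $o^\omega\in\cO$ for each of the $N$ scenarios. If her average triple is $(x,r,y)$, she receives $x$ at the price
\begin{equation}\label{eq:price}
\phi_c+\bar G_c(v^\circ)-\frac1N\sum_\omega\ell_c^\omega(o^\omega)+\max_b\,(y_b-\alpha_{cb}).
\end{equation}
The last term enforces the quotas. An \emph{offer} $(x',p')$ is a convex combination of such allocation-price pairs, from any plans, and of $(0,0)$. With $L_j=mn\hat\mu_j/\delta$, define
\[P(x)=\min_{\text{offers }(x',p')}\Big(p'+\sum_jL_j(x_j-x'_j)^+\Big).\]
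This is a menu with Lipschitz constants $L_j$. It has a linear description of polynomial size, by the standard formulation of the convex hull of a union of polytopes~\cite{Bal}. We apply Lemma~\ref{lem:implement} with a prime $q\in[N,2N]$, and use the learned rule as the comparison. Since $\mu_{ij}\le W$, we have $\sum_{i,j}L_{ij}/\sqrt N=O(\delta W)$.

\begin{lemma}\label{lem:menu}
$\E\sum_i\Phi_i\ge\E\sum_iJ_i-O(\Err)$.
\end{lemma}
\begin{proof}
Write $\preceq$ for an inequality that holds in expectation up to errors whose sum over the bidders is $O(\Err)$.

\emph{No type gains much more than its rent.} For any $v$ and $b$, we have $v\cdot x\le e(v,b)+y_b+v\cdot r$. So the utility of any choice under plan $c$ is at most
\[e(v,b)+\alpha_{cb}-\phi_c+\bar G_c(v)-\bar G_c(v^\circ)\ \le\ e(v,b)+U_b+D(v).\]
The right side is nonnegative, so it bounds the utility of every offer. Passing from offers to $P$ adds at most $\sum_j(v_j-L_j)^+$. For $\mu_j>0$ we have $\E(v_j-L_j)^+\le\E v_j^2/(4L_j)\le\delta W/(mn)$. Taking $b$ to be the label of $v$ gives
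\[\E P^*(v)\preceq\E U_c.\]

\emph{The learned allocation is cheap.} Under plan $c$, pick in each scenario the outcome that the learned rule chooses for $(v,c)$. This yields $\bar x^c(v)$, and $\frac1N\sum_\omega\ell_c^\omega(o^\omega)=\bar G_c(v)-v\cdot\bar r^c(v)$. By~\eqref{eq:price},
\[P(x^c(v))\ \le\ \phi_c+v\cdot\bar r^c(v)+D(v)+\sum_jL_j|x^c_j(v)-\bar x^c_j(v)|.\]
The average $\bar r^c(v)$ is unbiased, and each coordinate of $\bar x^c(v)$ has expected error at most $1/\sqrt N$. The interim allocation $x(v)$ is the average of $x^c(v)$ over labels. By convexity,
\[\E P(x(v))\preceq\E[\phi_c+v\cdot r^c(v)].\]

Finally, $\E[y^c_c(v)+v\cdot r^c(v)]\preceq\E[v\cdot x(v)]$ by~\eqref{eq:e}. The three bounds give
\[\E\big[y^c_c(v)+\eta\,v\cdot r^c(v)\big]-(1-\eta)\,\E\Big[\phi_c+\frac{U_c}{1-\eta}\Big]\ \preceq\ \Phi.\]
By~\eqref{eq:lp} and the definition of $D$, we have $\E[\phi_c+U_c/(1-\eta)]\preceq\max_\pi\E[(\pi y^c(v))_c]$. Hence $J\preceq\Phi$.
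\end{proof}

Lemmas~\ref{lem:implement}, \ref{lem:learn} and~\ref{lem:menu} give revenue at least $\frac{1-\eta}\eta(\eta\,\OPT-O(\Err))$. Admissibility uses only that each $P_i$ is a menu. This proves Theorem~\ref{thm:reduction}.\qed

\section{Constructing Splits}\label{sec:splits}

\subsection{Many Bidders: Proofs of Theorems~\ref{thm:add} and~\ref{thm:mult}(b)}

\begin{lemma}\label{lem:spectral}
There is a function $K^*(\delta)$ with the following property. Suppose each bidder-item pair is declared \emph{heavy}, \emph{light} or \emph{dropped}. For fixed $\delta$, one can compute in polynomial time a $(\delta,K,S,\rho)$-split whose $x$-parts are the points of $\F$ vanishing on dropped pairs, and for which
\[K\le K^*(\delta),\qquad S\le4\sum_{\rm heavy}\mu_{ij},\qquad\rho\le(\delta/K)^5S+\max_{x\in\F}\sum_{\rm light}\sigma_{ij}x_{ij}.\]
\end{lemma}

\begin{proof}
Treat heavy pairs with $\mu_{ij}=0$ as light. For each bidder let $s=2\sum_{\rm heavy}\hat\mu_j$. On her heavy coordinates put $\xi_j=v_j/\sqrt{s\hat\mu_j}$ and $\tilde x_j=x_j\sqrt{s\hat\mu_j}$. Then $\xi\cdot\tilde x$ is her value for the heavy items, $\|\tilde x\|_2\le s$, and $\E\|\xi\|_2^2\le1$ by (F1). Let $\hat A$ estimate $\E\xi\xi^\top$. Its trace is at most $2$. List its eigenvalues in decreasing order, padded with zeros.

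Define $d_0=1$, $K_l=\lceil12/\delta^2\rceil^{d_l}$ and $d_{l+1}=\lceil2(K_l/\delta)^{10}\rceil$. Let $t_{il}$ be the sum of bidder $i$'s eigenvalues with index in $(d_l,d_{l+1}]$. These ranges are disjoint, so some $l\le8/\delta^2$ has $\sum_is_it_{il}\le\delta^2S/4$. By Cauchy--Schwarz, $\sum_is_i\sqrt{t_{il}}\le\delta S/2$.

Let $\Pi_1,\Pi_2,\Pi_3$ project onto the eigenvectors with index at most $d_l$, in $(d_l,d_{l+1}]$, and above $d_{l+1}$. Take $K=K_l$ points $p_c$ in the ball of radius $1/\delta$ in the range of $\Pi_1$ that form a $\delta/4$-net of that ball. Let $c(v)$ index the point nearest to $\Pi_1\xi$. Define $y$ and $r$ as linear functions of $x$ by
\[y_c=p_c\cdot\tilde x,\qquad v\cdot r=\xi\cdot\Pi_3\tilde x+\sum_{\rm light}v_jx_j.\]
Condition (S1) is immediate. For (S2), note that
\[e(v,c(v))\le s\big(\delta/4+(\|\xi\|_2-1/\delta)^++\|\Pi_2\xi\|_2\big).\]
The middle term has expectation at most $\delta/4$, and the last at most $\sqrt{t_{il}}$. For (S3), the eigenvalues beyond $d_{l+1}$ are at most $2/d_{l+1}$. So $|r|\le(\delta/K)^5s+\sum_{\rm light}\sigma_jx_j$.
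\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
Declare every pair heavy and take $\delta=\eta^2$. The loss is arbitrarily small and $W\le\sum\mu_{ij}$, so $\Err=O(\eta^2\sum\mu_{ij})$. Apply Theorem~\ref{thm:reduction} with $\eta$ a small multiple of $\epsilon$.
\end{proof}

With many bidders $\sum\mu_{ij}$ can be far larger than $W$. Bidders who rarely win cannot be discarded, since together they may supply all the revenue. The light pairs let us serve them without paying for their means.

\begin{proof}[Proof of Theorem~\ref{thm:mult}(b)]
Let $M_j=\E\max_iv_{ij}$, so that $W=\sum_jM_j$ and $\mu_{ij}\le M_j$. Delete items with $M_j=0$.

We claim that fewer than $1/g(8/\theta)$ bidders have $\hat\sigma_{ij}\ge\theta\hat M_j$. Each such bidder has $|v_{ij}-\mu_{ij}|\ge4M_j$, and hence $v_{ij}\ge4M_j$, with probability at least $g(8/\theta)$. If the claim failed, independence would give $\Pr[\max_iv_{ij}\ge4M_j]\ge1-1/e$. This contradicts Markov's inequality.

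Define $\theta_1=1$ and
\[\delta_l=\eta^2g(8/\theta_l),\qquad\theta_{l+1}=\min\big\{\theta_l/2,\ \eta^2(\delta_l/K^*(\delta_l))^4\big\}.\]
Choose $l$ uniformly from $\{1,\dots,\lceil\eta^{-2}\rceil\}$. Declare a pair heavy if $\hat\sigma_{ij}\ge\theta_l\hat M_j$, light if $\hat\sigma_{ij}<\theta_{l+1}\hat M_j$, and dropped otherwise. Apply Lemma~\ref{lem:spectral} with $\delta=\delta_l$.

By the claim, $\delta S\le4\eta^2W$. Each item is allocated at most once, so $\sum_{\rm light}\sigma_{ij}x_{ij}\le2\theta_{l+1}W$ on $\F$. Hence $(K/\delta)^4\rho=O(\eta^2W)$.

Now fix a mechanism with revenue at least $\OPT-\eta^2W$. Each pair is dropped for at most one $l$. So its expected welfare on dropped pairs is at most $\eta^2W$ on average over $l$. The average loss is thus $O(\eta^2W)$, and so is the average of $\Err$. Theorem~\ref{thm:reduction} gives revenue $\OPT-O(\eta W)$, which is $(1-O(\eta))\OPT$ by (F2).
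\end{proof}

\subsection{Arbitrary Demands: Proof of Theorem~\ref{thm:mult}(c)}

For a unit-demand bidder the trace bound used above is too weak. We work with her possible allocations instead. Rescale so that $\hat W=1$. Fix a bidder, let $X$ be the projection of $\F$ on her coordinates, and let $V(v)=\max_{x\in X}|v\cdot x|$. Then $\E V\le1$ and $\E V^2\le C(\E V)^2$.

Some bidder has $\E V\ge1/(2k)$. Offer her the feasible bundle of her choice at price $\E V/2$. The Paley--Zygmund inequality shows that $\OPT=\Omega(1/k)$.

Write $\|x\|=(\E(v\cdot x)^2)^{1/2}=(|x|^2+(\mu\cdot x)^2)^{1/2}$. On $X$ we have $|x|\le\mu\cdot x\le1$ by (F1).

\begin{lemma}\label{lem:cover}
For every $\gamma>0$, the set $X$ has a partition into cells of $\|\cdot\|$-diameter at most $\gamma$ whose number is bounded in terms of $\gamma$ and $g$.
\end{lemma}
\begin{proof}
Since $\mu\cdot x\in[0,1]$, it suffices to bound, for every $\gamma$, the size of a subset of $X$ that is $\gamma$-separated in $|\cdot|$. Let $h$ be an integer. By Ramsey's theorem, a large enough such subset contains $2h$ points whose pairwise inner products, for $|\cdot|$, lie in an interval of length $\gamma^2/(2h)$. Pair them up, and let $d_1,\dots,d_h$ be the differences. Then $|d_t|\ge\gamma$, and the vectors $u_t=d_t/|d_t|$ have pairwise inner products at most $1/h$ in absolute value. The function
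\[\varphi(v)=\frac1h\sum_t\big(|u_t\cdot(v-\mu)|-5/\gamma\big)^+\]
has $|\nabla\varphi|\le\sqrt{2/h}$ and $\E\varphi\ge g(5/\gamma+1)$. If $h$ is large in terms of $\gamma$ and $g$, then~\eqref{eq:cheeger} gives $\Pr[\varphi>0]\ge1/2$. Hence $\E\max_t|d_t\cdot(v-\mu)|\ge5/2$. But this maximum is at most $V(v)+1$, a contradiction.
\end{proof}

Take nested partitions of $X$. Level $l$ has at most $N_l$ cells, of diameter at most $\gamma_l$, where $\gamma_1=\delta$ and
\[K_l=\lceil1+\delta^{-2}\rceil^{N_l},\qquad\gamma_{l+1}=(\delta/K_l)^5.\]
By Lemma~\ref{lem:cover} the increasing sequence $N_l$ can be chosen to depend only on $\delta$ and $g$. Fix a mechanism with revenue at least $\OPT-\delta$. Let $Z\in X$ be the bidder's allocation at a random profile, and $Z_l$ its conditional expectation given its level-$l$ cell.

\begin{lemma}\label{lem:gap}
There is $l=O(k/\delta^2)$ such that the following holds for every bidder. Let $D_t$ be the value of $Z_{l+3}-Z_{l+2}$ on the level-$(l+3)$ cell $t$. There is a set of \emph{good} cells, of total probability $1-O(\delta)$, with $\E\max_{t\ \rm good}|v\cdot D_t|=O(\delta)$.
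\end{lemma}

\begin{proof}
Let $\xi=v-v'$ for an independent copy $v'$. For a function $Y$ of $Z$, let $\MC(Y)$ be the supremum of $\E[\xi\cdot Y]$ over all couplings of $\xi$ and $Z$. (For Gaussian $\xi$ this is Fernique's functional.) Let $\MC_l(Y)$ be the supremum over couplings in which $\xi$ is independent of the level-$l$ cell. Both are seminorms, since $\xi$ is symmetric.

We use two observations about the Wasserstein distance $W_1$ for the metric $\dist$.
\begin{enumerate}
\item[(i)] Under any coupling, the conditional laws of $\xi$ given the level-$l$ cell are at average distance $O(N_l)$ from the law of $\xi$. Indeed, by~\eqref{eq:cheeger}, conditioning on an event of probability $p$ changes the mean of a $1$-Lipschitz function by $O(1/p)$.
\item[(ii)] Prescribe the joint law of $\xi$ and the level-$l$ cell, and suppose this average distance is $d$. If $|Y|\le\gamma$ always, then the supremum of $\E[\xi\cdot Y]$ over couplings that extend it is within $d\gamma$ of $\MC_l(Y)$. To see this, compose with an optimal transport inside each cell.
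\end{enumerate}

Couple $\xi$ optimally with the level-$l$ cell for $\MC(Z_l)$. Given that cell, draw the level-$(l+1)$ cell independently of $\xi$. Then $\E[\xi\cdot Z_{l+1}]=\MC(Z_l)$. In particular $\MC(Z_l)$ is nondecreasing, and it lies in $[0,2]$. The conditional laws of $\xi$ have not changed, so their average distance is still $O(N_l)$. Apply (ii) at level $l+1$ to $Y=Z_j-Z_{l+1}$, for $j\in\{l+2,l+3\}$. Since $|Y|\le\gamma_{l+1}\le\delta^2/N_l$,
\[\MC(Z_j)\ \ge\ \MC(Z_l)+\MC_{l+1}(Z_j-Z_{l+1})-O(\delta^2).\]

Some $l=O(k/\delta^2)$ has $\MC(Z_{l+3})-\MC(Z_l)\le\delta^2$ for all bidders. For this $l$, the triangle inequality gives $\MC_{l+1}(Z_{l+3}-Z_{l+2})=O(\delta^2)$. We also have $|Z_{l+3}-Z_{l+2}|\le\gamma_{l+2}\le\delta^2/N_{l+1}$. By (i) and (ii), $\MC(Z_{l+3}-Z_{l+2})=O(\delta^2)$.

By Kantorovich duality there are numbers $\psi_t$, one for each cell of positive probability, with
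\[\sum_t\Pr[t]\,\psi_t+\E\max_t\,(\xi\cdot D_t-\psi_t)=O(\delta^2).\]
Normalize so that $\min_t\psi_t=0$. Both terms are then nonnegative. Call $t$ good if $\psi_t\le\delta$. The good cells have probability $1-O(\delta)$, and $\E\max_{\rm good}\xi\cdot D_t=O(\delta)$.

The maximum of $|\xi\cdot D_t|$ is at most one fixed term plus the difference between the largest and smallest $\xi\cdot D_t$. Since $\xi$ is symmetric and $\|D_t\|\le\delta$, its expectation over good $t$ is $O(\delta)$. By Jensen's inequality we may replace $\xi$ by $v-\mu$. Finally $|\mu\cdot D_t|\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}(c)]
Take $l$ from Lemma~\ref{lem:gap}, and put $K=K_{l+2}$ and $\gamma=\gamma_{l+3}=(\delta/K)^5$.

\emph{Centers.} We approximate the cell averages by Maurey's sampling argument. Each $x\in X$ is, up to coordinates with $\mu_j=0$, a convex combination of $0$ and the unit coordinate vectors scaled by $2/\hat\mu_j$. These have $\|\cdot\|$-norm below $3$. So $x$ is within $3/\sqrt h$ of an average of $h$ of them. Take $h=\lceil(3N_{l+3}/\gamma)^2\rceil$, and let $\mathcal N$ be the set of these averages. It has at most $(n+1)^h$ points.

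For each good cell $t$, choose $a_t,b_t\in\mathcal N$ within $\gamma/N_{l+3}$ of the values of $Z_{l+2}$ and $Z_{l+3}$ on $t$, using at most $N_{l+2}$ distinct points $a_t$. The expected maximum over $t$ of the resulting errors in value is at most $2\gamma$.

\emph{The split.} The class of $v$ records each distinct number $v\cdot a_t$, capped at $1/\delta$ and rounded down to a multiple of $\delta$. There are at most $K$ classes. From the estimated second moments, compute a polyhedron $B$ with a description of polynomial size that lies between the $\|\cdot\|$-balls of radii $2\gamma$ and $8\gamma$~\cite{BN}. Let $\cO$ be the convex hull of the outcomes with $x\in\F$ in which each bidder either has the zero triple, or has a good $t$ with
\[r=x_i-b_t\in B,\qquad y_c=\text{the number that class $c$ records for }a_t.\]
This is the hull of constantly many polytopes, so it has polynomial size.

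We have $|y_c|\le1/\delta$ and $\rho\le8k\gamma$. Moreover
\[\E\,e(v,c(v))\ \le\ \E\max_{\rm good}|v\cdot D_t|+\delta+\E(V-1/\delta)^++O(\gamma)=O(\delta).\]
So (S1) and (S2) hold when every $s_i$ is a large enough absolute constant. For the loss, put a bidder's allocation into $x'$ when its cell is good, and into $x''$ otherwise. By Cauchy--Schwarz, $\lambda=O(k\sqrt\delta)$. Hence $\Err=O(k\sqrt\delta)$. With $\delta=\eta^4$ and $\eta$ a small multiple of $\epsilon/k^2$, Theorem~\ref{thm:reduction} gives revenue at least $(1-\epsilon/2)\OPT$.

\emph{The search.} The split is determined by $l$ and by constantly many points of $\mathcal N$ per bidder. We try all polynomially many choices, and each yields an admissible mechanism. Its total payment has second moment $O((mn)^2)$. So polynomially many simulations estimate all the revenues to within $\epsilon\,\OPT/8$, except with probability $\epsilon/4$. We output the mechanism with the largest estimate.
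\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:mult}(a)}

Let $\beta$ be a small multiple of $\epsilon$, and choose $M\ge2$ with $k/H_M\le\beta$. Call a population and its members \emph{large} if it has at least $M$ members, and \emph{small} otherwise. As in~\cite{CH}, the highest value in a large MHR population is concentrated.

Fix an item $j$. Let $T_j$ and $T'_j$ be the two highest values among large bidders (zero if there are none), and let $B_j=\E T_j$. In a large population of size $s$, the expected gap between the top two values is $s(e_s-e_{s-1})$. By (F3), both this gap and $e_{2s}-e_s$ are at most $e_s/H_s\le\beta B_j/k$. Summing over populations gives, for an independent copy $\tilde T_j$,
\[\E T'_j\ge(1-\beta)B_j,\qquad\E(T_j-B_j)^+\le\E(T_j-\tilde T_j)^+\le\beta B_j.\]
Compute $b_j\in[(1-3\beta)B_j,(1-\beta)B_j]$ from samples. Form a new instance by replacing all large bidders with one \emph{dummy} whose values are the constants $b_j$.

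The optimum of the new instance is at least $\OPT-4\beta W$. To see this, run any mechanism for the original instance with simulated large bidders, and sell their items to the dummy at prices $b_j$. By individual rationality, their expected payments exceed the dummy's by at most $\sum_j\E(T_j-b_j)^+\le4\beta W$.

The new instance has at most $kM+1$ bidders, and each has total expected value at most $W$. Theorem~\ref{thm:add} therefore solves it to within $\beta W$. Run the resulting mechanism, and sell the dummy's items to the large bidders by separate second-price auctions. Their bids do not affect which items are offered, so the whole mechanism is admissible. Each offered item earns $\E T'_j\ge b_j$ in expectation, which covers the dummy's expected payment. The revenue is at least $\OPT-O(\beta W)$, and (F2) completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}

We hide a random code in the prior, following the idea of~\cite{DHN}. Let $Q_L(p)=1-\sqrt{1-p}$ and $Q_H(p)=\sqrt p$. These are the quantile functions of the densities $2(1-t)$ and $2t$, whose average is uniform. Let $\gamma=10^{-3}$ and $M=\lfloor e^{\gamma^2n}\rfloor$. Draw independent uniform \emph{codewords} $a^{t,L},a^{t,H}\in[0,1]^n$ for $t\in[M]$. The prior draws $t\in[M]$, $\kappa\in\{L,H\}$ and $\theta\in[0,1]$ uniformly, and sets
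\[v_j=Q_\kappa\big((a^{t,\kappa}_j+\theta)\bmod1\big).\]
Its marginals are uniform for every choice of codewords.

\emph{The optimum is large.} For every $L$-type, offer the set of its $n/4$ favorite items at price $(1/6-\gamma)n$. There are at most $nM$ such sets. Offer the set of all items at price $(2/3-3\gamma)n$. Averaged over codewords, the values of a type are i.i.d.\ given $\kappa$.

With probability $1-o(1)$, an $L$-type values its own set at $(1/6+o(1))n$, and so buys something. An $H$-type is independent of the offered sets, and each has mean value $n/6$ for it. By Hoeffding's inequality, some set is worth more than $(1/6+\gamma)n$ with probability at most $nMe^{-8\gamma^2n}=o(1)$. So an $H$-type buys everything with probability $1-o(1)$. Hence $\E\,\OPT\ge(5/12-2\gamma-o(1))n$.

\emph{The algorithm earns less.} Let $\mathcal Q$ be the equal mixture of the two i.i.d.\ laws. Couple them by $w_j=Q_L(p_j)$ and $v_j=Q_H(p_j)$, with $p$ uniform on $[0,1]^n$. A truthful IR mechanism has $u(v)\ge(v-w)\cdot x(w)$. So its revenue on $\mathcal Q$ is at most
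\[\frac n3+\frac n2\int_0^1\big(2Q_L(p)-Q_H(p)\big)^+dp=\frac n3+\frac{4n}{75}=\frac{29n}{75}.\]
This applies to the algorithm's mechanism averaged over codewords and samples. If the bidder's index $t$ differs from those of all the samples, her type has law $\mathcal Q$ and is independent of them. With at most $\gamma M$ samples, this fails with probability at most $\gamma$. The expected revenue is thus at most $(29/75+\gamma)n$. For large $n$ this is less than $0.94\,\E\,\OPT$, so some choice of codewords gives the required prior.\qed

\end{document}
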